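\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oA}{\overline{\mathcal{A}}}
\newcommand{\fa}{\mathfrak{a}}
\allowdisplaybreaks

\begin{document}
\title{Liquidation Games with Market Drop-out and Heterogeneous Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic mean-field and $N$-player liquidation games in which a trader must leave the market once her position reaches zero. Horizons, instantaneous impact and risk aversion $\lambda$ may vary across traders. The permanent impact coefficient $\kappa$ is common to all, may depend on time and need not be small. With $N$ players we assume that $\kappa$ is Lipschitz and that $\lambda+\dot\kappa/N\ge0$. We prove that there is at most one equilibrium, with no restriction on the mean trading rate or the mean initial position. An equilibrium exists if all traders are on the same side of the market. It also exists if they have the same benchmark schedule, which in the mean-field game is the Almgren--Chriss schedule. The second condition is sharp. If $\kappa>0$ and, in the $N$-player game, every type occurs at least four times, then equilibria exist for all initial positions if and only if the schedules coincide, which requires a common horizon. These results extend the existence and uniqueness theorems of Fu, Hager and Horst for identical players.
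\end{abstract}

\section{Introduction}

The liquidation model of Almgren and Chriss \cite{AC} underlies a large literature on games between traders who move the same price; see \cite{CL,FGHP} for mean-field games (MFGs) of this kind. In unconstrained games a player with a small position may sell more than she owns and buy the excess back later. Fu, Hager and Horst \cite{FHH} rule this out by forcing a player to leave the market when her position reaches zero. Their analysis builds on the exhaustible resource model of Graewe, Horst and Sircar \cite{GHS}. Absorption in games with diffusive states is treated in \cite{CF}.

The main theorems of \cite{FHH} concern players who differ only in their initial positions. They give an equilibrium of the MFG and of the $N$-player game. If the mean initial position is not zero, they also give uniqueness among equilibria whose mean trading rate is continuous and does not vanish at the terminal time. The authors point out two limitations. Their method does not exclude equilibria that oscillate near the terminal time, and it requires a common trading horizon. For different horizons they sketch a procedure for two risk-neutral players and leave the MFG open.

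The sequel \cite{FHH2} forbids changes in the direction of trading. It keeps the common horizon and common coefficients, and its uniqueness result again holds in a restricted class. Different horizons have been considered in games without drop-out \cite{SS,Strehle} and, as forecast horizons, in the linear model of \cite{LR}. We know of no existence or uniqueness theorem for the drop-out game with heterogeneous players.

In this paper every player has her own horizon, instantaneous impact $\eta$ and risk aversion $\lambda$. The functions $\eta$, $1/\eta$ and $\lambda$ are measurable and uniformly bounded. In the MFG the common permanent impact $\kappa$ is any bounded non-negative measurable function. In the $N$-player game we take $\kappa$ Lipschitz and keep the condition $\lambda+\dot\kappa/N\ge0$ of \cite{FHH}. We do not need their further conditions $\eta>\kappa/N$ and $\lambda\ge\kappa/N$, the second of which excludes risk neutrality. Under these assumptions we prove three theorems for both games.

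First, there is at most one equilibrium (Theorem \ref{thm:unique}). For identical players this removes the restrictions in the uniqueness statements of \cite{FHH}, including the exclusion of balanced markets.

Second, an equilibrium exists in every market with only sellers or only buyers, however heterogeneous they are. When both sides are present, it exists if all players have the same {\sl benchmark schedule} (Theorem \ref{thm:exist}). In the MFG this schedule is the optimal way to sell one share without permanent impact. Identical players are a special case.

Third, the condition on the schedules is necessary (Theorem \ref{thm:sharp}). Suppose that $\kappa>0$ a.e.\ and, in the $N$-player game, that every type occurs at least four times. If the schedules differ, then there are bounded initial positions for which no equilibrium exists. Under these hypotheses, then, the existence theorem of \cite{FHH} extends to different horizons in one-sided markets, while in two-sided markets it fails for every non-degenerate distribution of horizons. Non-existence is also known for transient impact \cite{CN} and for MFGs of optimal stopping \cite{Bertucci}. Here it occurs because some players would like to return to the market after closing their positions.

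From \cite{FHH} we take the idea of treating both games together, through a parameter $\delta\in\{0,1/N\}$ and an exogenous mean rate in the optimality condition. That paper also observes that in a market of sellers the drop-out constraint amounts to a ban on short sales. We use a version of this observation that holds in every market: any equilibrium also solves a relaxed game in which positions may touch zero but not cross it. We solve the relaxed game in terms of the price path. A maximum principle shows that each player's marginal revenue is a non-expansive function of the price in the supremum norm. This turns the equilibrium equation into a contraction, whatever the size of $\kappa$. The argument is in the spirit of the use of the maximum norm under gross substitutability in \cite{ABH}. Non-existence follows from an antipodal argument of Borsuk--Ulam type on a circle of markets.

Section \ref{sec:model} sets up the games and studies a single player's response to a price path. Section \ref{sec:eq} solves the equilibrium equation. Section \ref{sec:analysis} contains the three theorems, along with estimates for approximate equilibria and for the limit $N\to\infty$. Section \ref{sec:ex} gives examples and Section \ref{sec:concl} lists open questions.

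{\sl Notation.} We write $\|\cdot\|_p$ for the norm of $L^p([0,T])$, a dot for the time derivative, and $y^+=\max(y,0)$. Elements of the Sobolev space $H^1$ are identified with their continuous versions.

\section{The Model}\label{sec:model}

\subsection{Heterogeneous players}

Fix $T>0$ and a measurable space $\Theta$ of types. Type $\theta$ has a horizon $T^\theta\in(0,T]$ and cost coefficients $\eta^\theta_t,\lambda^\theta_t$, all jointly measurable. A player is a pair $z=(x,\theta)$, where $x\in\bR$ is her initial position. We omit $\theta$ from the coefficients when the type is fixed.

A strategy is a portfolio $X\in H^1(0,T)$, with trading rate $\xi=-\dot X$. The admissible strategies are
\[
\cA_z:=\big\{X:\ X_0=x,\ \text{and for some }\tau\in[0,T^\theta],\ X\ne0\text{ on }[0,\tau)\text{ and }X=0\text{ on }[\tau,T]\big\}.
\]
We call $\tau$ the exit time. The {\sl relaxed} strategies are
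\[
\oA_z:=\big\{X:\ X_0=x,\ xX\ge0\text{ on }[0,T],\ X=0\text{ on }[T^\theta,T]\big\}\qquad\text{if }x\neq0,
\]
and $\oA_z:=\cA_z=\{0\}$ if $x=0$. Given a mean trading rate $\mu\in L^1([0,T])$, the cost is that of \cite{FHH}:
\[
J^z(X;\mu):=\int_0^T\Big(\frac12\eta^\theta_t\xi_t^2+\kappa_t\mu_tX_t+\frac12\lambda^\theta_tX_t^2\Big)dt.
\]

\subsection{The mean-field and the $N$-player game}

In the MFG the population is a probability measure $\nu$ on $\bR\times\Theta$, and we put $\delta=0$. A profile is a measurable map $z\mapsto X^z\in H^1(0,T)$ with $\int\|\xi^z\|_1\,d\nu<\infty$. Its mean rate is $\mu=\int\xi^z\,d\nu$. It is an {\sl equilibrium} if $X^z$ minimizes $J^z(\cdot\,;\mu)$ over $\cA_z$ for $\nu$-a.e.\ $z$. Profiles that agree $\nu$-a.e.\ are identified.

In the game between $N$ players $z_1,\dots,z_N$ we put $\delta=1/N$. Here $\Theta$ is the finite set of types that occur and $\nu$ is the empirical distribution of the players. A profile $(X^1,\dots,X^N)$ has mean rate $\mu=\delta\sum_j\xi^j$. It is an equilibrium if each $X^i$ minimizes
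\[
X\mapsto J^{z_i}\Big(X;\ \delta\xi+\delta\sum_{j\ne i}\xi^j\Big)
\]
over $\cA_{z_i}$. In this game ``almost every player'' means every player.

In both games a {\sl relaxed equilibrium} is defined in the same way, with $\oA_z$ in place of $\cA_z$. We denote the type marginal of $\nu$ by $\pi$. The following assumption holds throughout.

\begin{ass}\label{ass}
We have $\int|x|\,d\nu<\infty$ and $0\le\kappa\in L^\infty([0,T])$. There is $K\ge1$ such that $1/K\le\eta^\theta\le K$ and $0\le\lambda^\theta\le K$ for all $\theta$. In the $N$-player game, moreover, $\kappa$ is Lipschitz and
\[
\ell^\theta:=\lambda^\theta+\delta\dot\kappa\ge0\quad\text{a.e.\ on }[0,T^\theta],\qquad\theta\in\Theta.
\]
In the MFG we put $\ell^\theta:=\lambda^\theta$.
\end{ass}

The {\sl benchmark schedule} $\psi^\theta$ of type $\theta$ is the solution to
\begin{equation}\label{psi}
\frac{d}{dt}(\eta\dot\psi)=\ell\psi+\delta\kappa\dot\psi\quad\text{on }[0,T^\theta],\qquad\psi_0=1,\qquad\psi=0\quad\text{on }[T^\theta,T].
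\end{equation}
With the non-increasing weight $w_t:=\exp(-\delta\int_0^t\kappa_s/\eta_s\,ds)$ the equation reads $\frac d{dt}(w\eta\dot\psi)=w\ell\psi$. Solve it backwards from $\psi=0$ and $w\eta\dot\psi=-1$ at time $T^\theta$, and then normalize. Since $\ell\ge0$, this shows that $\psi$ exists, is unique, and satisfies $\psi>0$ and $\dot\psi<0$ on $[0,T^\theta)$. In particular $\|\dot\psi\|_1=1$, and the schedule determines the horizon. We say that the players have a {\sl common schedule} if $\psi^\theta$ is the same function for $\pi$-a.e.\ $\theta$.

\subsection{Responses to a price path and verification}

The {\sl price path} of a mean rate $\mu$ is $P_t=-\int_0^t\kappa_s\mu_s\,ds$. Fix a type and let $V:=H^1_0(0,T^\theta)$, with functions extended by zero. For $u\in H^1(0,T)$ and $v\in V$ put
\begin{equation}\label{form}
\fa(u,v):=\int_0^{T^\theta}\big((\eta\dot u-\delta\kappa u)\dot v+\lambda uv\big)dt=\int_0^{T^\theta}\big(\eta\dot u\dot v+(\ell u+\delta\kappa\dot u)v\big)dt.
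\end{equation}
The two expressions agree by integration by parts. For $v\in V$ we have $\fa(\psi,v)=0$ and
\begin{equation}\label{coercive}
\fa(v,v)=\int_0^{T^\theta}\Big(\eta\dot v^2+\frac{\lambda+\ell}2v^2\Big)dt\ge\frac1K\|\dot v\|_2^2.
\end{equation}

We use the theorem of Lions and Stampacchia \cite{LS}. If $a$ is a bounded coercive bilinear form on a Hilbert space, $f$ is a bounded linear functional and $\mathcal C$ is non-empty, closed and convex, then exactly one $u\in\mathcal C$ satisfies $a(u,u'-u)\ge f(u'-u)$ for all $u'\in\mathcal C$. We apply this to $\mathcal C=\oA_z-x\psi\subset V$. For every $P\in C^0([0,T])$ there is thus a unique $X\in\oA_z$ such that
\begin{equation}\label{VI}
\fa(X,v)+\int_0^TP\dot v\,dt\ge0\qquad\text{whenever }X+v\in\oA_z.
\end{equation}
We call it the {\sl response} to $P$, and denote it by $X^z(P)$ and its rate by $\xi^z(P)$. The appendix shows that it is measurable in $z$. By uniqueness,
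\begin{equation}\label{scaling}
X^z(0)=x\psi^\theta\qquad\text{and}\qquad X^{(cx,\theta)}(cP)=cX^{(x,\theta)}(P),\quad c\in\bR\setminus\{0\}.
\end{equation}

\begin{proposition}\label{prop:verif}
Consider a profile with mean rate $\mu$ and price path $P$.
\begin{itemize}
\item[i)] It is a relaxed equilibrium if and only if almost every player $z$ uses the strategy $X^z(P)$.
\item[ii)] It is an equilibrium if and only if it is a relaxed equilibrium and almost every player's strategy is admissible.
\end{itemize}
\end{proposition}

\begin{proof}
If a player moves from $X\in\oA_z$ to $X+v$ with $v\in V$, the mean rate becomes $\mu-\delta\dot v$. Expanding the cost and using $\int\kappa\mu v=\int P\dot v$ gives
\begin{equation}\label{expansion}
J^z(X+v;\mu-\delta\dot v)-J^z(X;\mu)=\fa(X,v)+\int_0^TP\dot v\,dt+\frac12\int_0^{T^\theta}(\eta\dot v^2+\ell v^2)\,dt.
\end{equation}
The last term is quadratic and non-negative, and $\oA_z$ is convex. Hence $X$ is optimal in $\oA_z$ if and only if \eqref{VI} holds. This proves i).

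If $Y\in\oA_z$ and $\varepsilon\in(0,1)$, then $(1-\varepsilon)Y+\varepsilon x\psi\in\cA_z$. Thus $\cA_z$ is dense in $\oA_z$. The player's cost is continuous on $H^1$, so it has the same infimum over both sets. This proves ii).
\end{proof}

\subsection{Admissibility of responses}

Let $U^\theta(P)\in V$ be the unique solution to
\[
\fa(U,v)+\int_0^TP\dot v\,dt=0,\qquad v\in V.
\]
By \eqref{coercive}, $U^\theta$ is a bounded linear operator on $C^0([0,T])$. If $U^\theta(P)=0$, then $P$ is constant on $[0,T^\theta]$.

In the rest of this section $P$ is absolutely continuous and $g:=-\dot P$, so that $\int P\dot v=\int gv$ for $v\in V$. For $\tau\in[0,T^\theta]$ we consider the equation
\begin{equation}\label{EL}
\frac d{dt}(\eta\dot X)=\ell X+\delta\kappa\dot X+g1_{[0,\tau)}\qquad\text{on }[0,T^\theta],
\end{equation}
where $\eta\dot X$ is required to have an absolutely continuous version on $[0,T^\theta]$. For $\tau=T^\theta$, its only solution with $X_0=x$ and $X_{T^\theta}=0$ is $x\psi^\theta+U^\theta(P)$.

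\begin{lemma}\label{lem:EL}
Let $x\ne0$ and suppose that $X=X^z(P)$ is admissible, with exit time $\tau$. Then $X$ solves \eqref{EL}, and $xg\ge0$ a.e.\ on $(\tau,T^\theta)$.
\end{lemma}

\begin{proof}
By \eqref{scaling} we may assume $x>0$. Small test functions of either sign with compact support in $(0,\tau)$ are allowed in \eqref{VI}. Hence \eqref{EL} holds on $(0,\tau)$, and $\eta\dot X$ has a left limit $c$ at $\tau$. If $\tau=T^\theta$ we are done.

Let $\tau<T^\theta$. Since $X>0$ before $\tau$ and $X_\tau=0$, we have $c\le0$. Every non-negative $v\in V$ is allowed in \eqref{VI}, and integration by parts on $(0,\tau)$ gives
\[
cv_\tau+\int_\tau^{T^\theta}gv\,dt\ge0.
\]
Take $0\le v\le1$ with $v_\tau=1$ and let the support shrink to $\{\tau\}$. This gives $c\ge0$, so $c=0$ and \eqref{EL} holds across $\tau$. The inequality now shows that $g\ge0$ a.e.\ on $(\tau,T^\theta)$.
\end{proof}

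When the price falls, no player wants to re-enter the market. The feedback formula in the next lemma corresponds to the ansatz $Y=AX+B$ in \cite{FHH}.

\begin{lemma}\label{lem:monotone}
If $g\ge0$, then $X=X^z(P)$ is admissible for every $z$. Moreover, with $r:=-\dot\psi/\psi>0$,
\begin{equation}\label{feedback}
\xi_t=r_tX_t+b_t,\qquad\text{where}\quad0\le b_t\le K\int_t^Tg_s\,ds,\qquad\text{for a.e.\ }t\in[0,T^\theta).
\end{equation}
\end{lemma}

\begin{proof}
We first show that \eqref{feedback} holds for any solution $X$ to \eqref{EL} with $X_{T^\theta}=0$. The Wronskian
\[
\omega:=w\eta(X\dot\psi-\dot X\psi)=w\eta\psi(\xi-rX)
\]
vanishes at $T^\theta$ and satisfies $\dot\omega=-w\psi g1_{[0,\tau)}$. Therefore
\[
b_t=\frac1{w_t\eta_t\psi_t}\int_{t\wedge\tau}^\tau w_s\psi_sg_s\,ds.
\]
The bounds follow because $w\psi$ is non-increasing. We also note that $\frac d{dt}(X/\psi)=-b/\psi\le0$.

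The case $x=0$ is trivial. For $x<0$ we apply the above to $X=x\psi+U^\theta(P)$ and obtain $X\le x\psi<0$ on $[0,T^\theta)$. This strategy is admissible and satisfies \eqref{VI}, so it is the response.

For $x>0$ let $\tau$ be the first zero of $X=X^z(P)$, and put $u:=X1_{[\tau,T]}$. Then $u\in V$, $u\ge0$ and $X-u\in\oA_z$. Taking $v=-u$ in \eqref{VI} gives $\fa(u,u)+\int gu\le0$, so $u=0$ by \eqref{coercive}. Hence $X$ is admissible, and it solves \eqref{EL} by Lemma \ref{lem:EL}.
\end{proof}

The next lemma gives the obstruction that will lead to non-existence.

\begin{lemma}\label{lem:pair}
Let $\rho>0$. If the responses of both $(\rho,\theta)$ and $(-\rho,\theta)$ to $P$ are admissible, then
\[
U^\theta(P)\ge-\rho\quad\text{on }[0,T]\qquad\text{or}\qquad U^\theta(P)\le\rho\quad\text{on }[0,T].
\]
\end{lemma}

\begin{proof}
Let $\tau^\pm$ be the exit time of $(\pm\rho,\theta)$, and suppose that $\tau^+\ge\tau^-$. Applying Lemma \ref{lem:EL} to both players gives $g\ge0$ and $g\le0$ a.e.\ on $(\tau^+,T^\theta)$. So the seller's response solves \eqref{EL} with $\tau=T^\theta$, and it equals $\rho\psi+U^\theta(P)$. Since it is non-negative and $\psi\le1$, the first alternative holds. If $\tau^-\ge\tau^+$, the same argument for the buyer gives the second.
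\end{proof}

\section{The equilibrium equation}\label{sec:eq}

By Proposition \ref{prop:verif}, relaxed equilibria correspond to solutions of
\begin{equation}\label{fixed}
P_t=-\int_0^t\kappa_sF(P)_s\,ds,\qquad\text{where}\quad F(P):=\int\xi^z(P)\,\nu(dz).
\end{equation}
In this section we show that $F$ is well defined and that \eqref{fixed} has exactly one solution.

\subsection{A maximum principle}

Relative to the unaffected price, the marginal revenue of player $z$ is $Z^z(P):=P-\eta^\theta\xi^z(P)$. We show that it moves by no more than the largest change in the price.

\begin{lemma}\label{lem:max}
For all $z$ and all $P,P'\in C^0([0,T])$,
\[
|Z^z(P)-Z^z(P')|\le\|P-P'\|_\infty\qquad\text{a.e.\ on }[0,T^\theta].
\]
\end{lemma}

\begin{proof}
Let $X,X'$ be the two responses and put
\[
u:=X-X'\in V,\qquad D:=P-P',\qquad m:=\|D\|_\infty,\qquad W:=Z^z(P)-Z^z(P')=D+\eta\dot u.
\]
Since $P$ and $P'$ can be exchanged, it suffices to prove $W\le m$. We will use that
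\begin{equation}\label{slope}
\eta\dot u\ge W-m.
\end{equation}
Almost everywhere on $\{u=0\}$ we have $\dot u=0$, and hence $W=D\le m$.

Let $(t_1,t_2)$ be one of the countably many components of $\{u\ne0\}$, and let $\sigma$ be the sign of $u$ on it. Then $u_{t_1}=u_{t_2}=0$. Let $v\ge0$ be Lipschitz with compact support in $(t_1,t_2)$. For small $\varepsilon>0$, both $X-\varepsilon\sigma v$ and $X'+\varepsilon\sigma v$ lie pointwise between $X$ and $X'$, so they belong to $\oA_z$. Adding the two resulting inequalities \eqref{VI} yields
\begin{equation}\label{sum}
\sigma\Big(\fa(u,v)+\int D\dot v\,dt\Big)\le0.
\end{equation}
We treat the two signs separately.
\begin{itemize}
\item $\sigma=1$. The second expression in \eqref{form} turns \eqref{sum} into $\int\big(W\dot v+(\ell u+\delta\kappa\dot u)v\big)dt\le0$. Using $\ell u\ge0$, $\int\dot v=0$ and \eqref{slope}, we get
\[
\int(W-m)\Big(\dot v+\frac{\delta\kappa}\eta v\Big)dt\le0.
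\]
For $v=w\varphi$ with $0\le\varphi\in C_c^\infty(t_1,t_2)$ this reads $\int w(W-m)\dot\varphi\,dt\le0$. Thus $w(W-m)$ has a non-decreasing version on $(t_1,t_2)$. If $W>m$ on a subset of positive measure, then $W>m$ a.e.\ on $(t,t_2)$ for some $t\in(t_1,t_2)$. By \eqref{slope} this gives $u_{t_2}>u_t>0$, a contradiction.

\item $\sigma=-1$. The first expression in \eqref{form} and $\lambda u\le0$ turn \eqref{sum} into $\int(W-\delta\kappa u)\dot v\,dt\ge0$. Thus $W-\delta\kappa u$ has a non-increasing version on $(t_1,t_2)$, and it dominates $W$ there. If $W>m$ on a subset of positive measure, then for some $\varepsilon>0$ we have $W-\delta\kappa u\ge m+\varepsilon$ a.e.\ on an interval $(t_1,t)$. Since $u$ is continuous and $u_{t_1}=0$, it follows that $W>m$ a.e.\ on a possibly smaller interval $(t_1,t')$. By \eqref{slope} this gives $u_{t'}>0$, again a contradiction.\qedhere
\end{itemize}
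\end{proof}

In the notation of the proof, on $[0,T^\theta]$ we have
\[
KD-\big(\xi^z(P)-\xi^z(P')\big)=\Big(K-\frac1\eta\Big)D+\frac1\eta W.
\]
The two coefficients on the right are non-negative and sum to $K$. After $T^\theta$ the left side equals $KD$. Therefore
\begin{equation}\label{key}
\big\|K(P-P')-\big(\xi^z(P)-\xi^z(P')\big)\big\|_\infty\le K\|P-P'\|_\infty.
\end{equation}
Together with \eqref{scaling} this gives
\begin{equation}\label{lip}
\|\xi^z(P)-\xi^z(P')\|_\infty\le2K\|P-P'\|_\infty,\qquad\|X^z(P)\|_\infty\le\|\xi^z(P)\|_1\le|x|+2KT\|P\|_\infty.
\end{equation}
Hence $F$ maps $C^0([0,T])$ into $L^1([0,T])$. By integration, \eqref{key} and the first bound in \eqref{lip} also hold with $F$ in place of $\xi^z$.

\subsection{Solution by contraction}

For the existence theorem we need a slightly more general equation than \eqref{fixed}.

\begin{theorem}\label{thm:fixed}
\begin{itemize}
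\item[i)] Let $h:\bR\to\bR$ be non-decreasing and $1$-Lipschitz with $h(0)=0$. There is a unique $P\in C^0([0,T])$ such that
\begin{equation}\label{fixedh}
P_t=-\int_0^t\kappa_sh\big(F(P)_s\big)\,ds,\qquad t\in[0,T].
\end{equation}
In particular, \eqref{fixed} has a unique solution $P^*$.
\item[ii)] If $P$ is the price path of some $\mu\in L^1([0,T])$, then
\begin{equation}\label{stability}
\|P-P^*\|_\infty\le\Lambda\|\mu-F(P)\|_1,\qquad\Lambda:=\|\kappa\|_\infty e^{K\|\kappa\|_1}.
\end{equation}
For $\mu=0$ this gives $\|P^*\|_\infty\le\Lambda\int|x|\,d\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Put $E(s,t):=\exp(-K\int_s^t\kappa_u\,du)$. By variation of constants, a continuous function $P$ is the price path of $\mu$ if and only if
\begin{equation}\label{voc}
P_t=\int_0^tE(s,t)\kappa_s(KP_s-\mu_s)\,ds,\qquad t\in[0,T].
\end{equation}
So the solutions to \eqref{fixedh} are the fixed points of
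\[
\Phi(P)_t:=\int_0^tE(s,t)\kappa_s\Big(KP_s-h\big(F(P)_s\big)\Big)ds.
\]
Let $D=P-P'$. Pointwise, $h(F(P))-h(F(P'))=\beta\,(F(P)-F(P'))$ for some $\beta\in[0,1]$. By \eqref{key},
\[
\big|KD-h(F(P))+h(F(P'))\big|\le\beta\big|KD-F(P)+F(P')\big|+(1-\beta)K|D|\le K\|D\|_\infty.
\]
Since $\int_0^tE(s,t)K\kappa_s\,ds=1-E(0,t)$, we conclude that
\[
\|\Phi(P)-\Phi(P')\|_\infty\le\big(1-e^{-K\|\kappa\|_1}\big)\|P-P'\|_\infty.
\]
Banach's fixed-point theorem applies.

ii) Let $h$ be the identity. By \eqref{voc}, $\|P-\Phi(P)\|_\infty\le\|\kappa\|_\infty\|\mu-F(P)\|_1$. The contraction estimate gives $\|P-P^*\|_\infty\le e^{K\|\kappa\|_1}\|P-\Phi(P)\|_\infty$.
\end{proof}

\section{Equilibrium analysis}\label{sec:analysis}

We write $X^{*,z}:=X^z(P^*)$, $\xi^{*,z}:=\xi^z(P^*)$ and $\mu^*:=F(P^*)$. The three theorems of this section hold for both the MFG and the $N$-player game.

\begin{theorem}\label{thm:unique}
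Under Assumption \ref{ass}, the profile $X^*$ is the unique relaxed equilibrium, and the game with drop-out has at most one equilibrium. It has one if and only if $X^{*,z}\in\cA_z$ for almost every player, and then the equilibrium is $X^*$.
\end{theorem}

\begin{proof}
The profile $X^*$ has mean rate $F(P^*)$ and price path $P^*$. It is therefore a relaxed equilibrium by Proposition \ref{prop:verif} i). By the same proposition, any relaxed equilibrium consists of the responses to its own price path $P$. Then $P$ solves \eqref{fixed}, so $P=P^*$ by Theorem \ref{thm:fixed}. The remaining claims follow from Proposition \ref{prop:verif} ii).
\end{proof}

\subsection{Existence of equilibria}

\begin{theorem}\label{thm:exist}
Let Assumption \ref{ass} hold, together with one of the following conditions:
\begin{itemize}
\item[a)] $x\ge0$ for almost every player, or $x\le0$ for almost every player;
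\item[b)] the players have a common schedule.
\end{itemize}
Then the game with drop-out has exactly one equilibrium. Its mean rate is non-negative if $\int x\,d\nu\ge0$ and non-positive if $\int x\,d\nu\le0$.
\end{theorem}

\begin{proof}
By \eqref{scaling} with $c=-1$ we may assume that $\int x\,d\nu\ge0$, and in case a) that $x\ge0$ almost surely. Let $P$ solve \eqref{fixedh} with $h(y)=y^+$, and put $\mu:=F(P)$. Then $g=-\dot P=\kappa\mu^+\ge0$, so all responses to $P$ are admissible by Lemma \ref{lem:monotone}. It suffices to show that $\mu\ge0$. Indeed, $P$ then solves \eqref{fixed}, and Theorem \ref{thm:unique} applies.

In case a), the positions are non-negative, so \eqref{feedback} gives $\xi^z(P)\ge0$ for almost every player. Hence $\mu\ge0$.

In case b), let $\psi$ be the common schedule, $S$ the common horizon and $r=-\dot\psi/\psi$. We have $\mu=0$ after $S$. Put
\[
M_t:=\int X^z(P)_t\,\nu(dz)=\int_t^S\mu_s\,ds,\qquad t\in[0,S].
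\]
Because $r$ does not depend on the player, integrating \eqref{feedback} gives
\[
\mu_t=r_tM_t+\bar b_t,\qquad0\le\bar b_t\le K\int_t^S\kappa_s\mu_s^+\,ds,\qquad\text{for a.e.\ }t<S.
\]
Let $t_0$ be the first zero of $M$. Since $M_0\ge0$, we have $M\ge0$ and hence $\mu\ge0$ on $[0,t_0]$. Suppose that $t_0<S$. From $\frac d{dt}(M/\psi)=-\bar b/\psi\le0$ we get $M\le0$ on $[t_0,S]$. Thus
\[
\mu^+_t\le K\int_t^S\kappa_s\mu^+_s\,ds\qquad\text{for a.e.\ }t\in[t_0,S],
\]
and Gr\"onwall's inequality shows that $\mu\le0$ there. As $\int_{t_0}^S\mu_s\,ds=M_{t_0}=0$, it follows that $\mu=0$ a.e.\ on $[t_0,S]$.
\end{proof}

Identical players satisfy b). So the equilibria constructed in \cite{FHH} are the only ones, and in a balanced market of identical players the equilibrium mean rate is zero.

\begin{remark}
In the MFG, Theorems \ref{thm:unique} and \ref{thm:exist} also hold for a non-linear permanent impact $\kappa_th(\mu_t)$, with $h$ as in Theorem \ref{thm:fixed}. Proposition \ref{prop:verif} then applies with $P_t=-\int_0^t\kappa_sh(\mu_s)\,ds$, and \eqref{fixedh} replaces \eqref{fixed}. In the existence proof one uses $h(y^+)\le y^+$ in place of $y^+$, and the reflection replaces $h(y)$ by $-h(-y)$.
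\end{remark}

\subsection{Necessity of a common schedule}

We now fix the types and vary the initial positions. In the MFG, a {\sl choice of initial positions} is a measure $\nu$ with the given type marginal $\pi$ and $\int|x|\,d\nu<\infty$. In the $N$-player game it is a vector $(x_1,\dots,x_N)$.

\begin{theorem}\label{thm:sharp}
Let the coefficients satisfy Assumption \ref{ass} and let $\kappa>0$ a.e. In the $N$-player game, suppose that every type is shared by at least four players. Then the following are equivalent:
\begin{itemize}
\item[i)] the players have a common schedule;
\item[ii)] an equilibrium exists for every choice of initial positions;
\item[iii)] an equilibrium exists for every choice of initial positions in $[-\frac32,\frac32]$.
\end{itemize}
In particular, if $T^\theta$ is not $\pi$-a.s.\ constant, then some choice of bounded initial positions admits no equilibrium.
\end{theorem}

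\begin{proof}
Theorem \ref{thm:exist} shows that i) implies ii), and ii) clearly implies iii). Suppose that iii) holds and i) fails.

{\sl Step 1. A circle of markets.} The schedules are continuous in time, and measurable in $\theta$ by \eqref{scaling}. As they do not coincide, there are $t_0$ and $c$ such that
\[
\Theta_1:=\{\theta:\psi^\theta_{t_0}\le c\}\qquad\text{and}\qquad\Theta_2:=\{\theta:\psi^\theta_{t_0}>c\}
\]
both have positive measure. Put $p(\theta):=1/4$ in the MFG. In the $N$-player game put $p(\theta):=1/n_\theta$, where $n_\theta\ge4$ is the number of players of type $\theta$. The functions
\[
\Psi^j:=\int_{\Theta_j}p(\theta)\psi^\theta\,\pi(d\theta),\qquad j=1,2,
\]
are absolutely continuous and vanish at $T$. They are linearly independent, because $\Psi^1_{t_0}/\Psi^1_0\le c<\Psi^2_{t_0}/\Psi^2_0$.

Let $\bS$ be the unit circle in $\bR^2$. For $\alpha\in\bS$ and $\rho\in(0,1]$ we define a market as follows. Among the players of type $\theta\in\Theta_j$, each of the four positions
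\[
\tfrac12\alpha_j+1,\qquad\tfrac12\alpha_j-1,\qquad\rho,\qquad-\rho
\]
is assigned to a fraction $p(\theta)$. Any remaining players hold zero. Let $F^{\alpha,\rho}$ be the map $F$ of this market and $P^{\alpha,\rho}$ the solution to \eqref{fixed}. By \eqref{scaling},
\begin{equation}\label{F0}
F^{\alpha,\rho}(0)=-\alpha_1\dot\Psi^1-\alpha_2\dot\Psi^2.
\end{equation}

{\sl Step 2. The map $\alpha\mapsto P^{\alpha,\rho}$ is odd and continuous.} The positions in the market $-\alpha$ are the negatives of those in the market $\alpha$. Hence $F^{-\alpha,\rho}(-P)=-F^{\alpha,\rho}(P)$ by \eqref{scaling}, and uniqueness gives $P^{-\alpha,\rho}=-P^{\alpha,\rho}$.

For $x\ne0$ we have $\xi^{(x,\theta)}(P)=x\,\xi^{(1,\theta)}(P/x)$. By \eqref{lip}, for fixed $P$ this is a Lipschitz function of $x$ from $\{\frac12\le|x|\le\frac32\}$ to $L^1$, uniformly in $\theta$. So $\alpha\mapsto F^{\alpha,\rho}(P)$ is continuous in $L^1$. The estimate \eqref{stability} for the market $\alpha'$ now gives
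\[
\|P^{\alpha,\rho}-P^{\alpha',\rho}\|_\infty\le\Lambda\big\|F^{\alpha,\rho}(P^{\alpha,\rho})-F^{\alpha',\rho}(P^{\alpha,\rho})\big\|_1\to0\qquad\text{as }\alpha'\to\alpha.
\]

{\sl Step 3. A lower bound that is uniform in $\alpha$ and $\rho$.} Let $\mathcal P$ be the closure of $\{P^{\alpha,\rho}:\alpha\in\bS,\ \rho\in(0,1]\}$ in $C^0([0,T])$. Theorem \ref{thm:fixed} ii) gives $\|P^{\alpha,\rho}\|_\infty\le\frac32\Lambda$. By \eqref{lip} and \eqref{F0},
\begin{equation}\label{Pdot}
\big|\dot P^{\alpha,\rho}-\kappa(\alpha_1\dot\Psi^1+\alpha_2\dot\Psi^2)\big|\le2K\|\kappa\|_\infty\|P^{\alpha,\rho}\|_\infty\qquad\text{a.e.}
\end{equation}
The derivatives are thus dominated by a single integrable function, and $\mathcal P$ is compact by the Arzel\`a--Ascoli theorem.

Moreover $0\notin\mathcal P$. Otherwise, passing to the limit in \eqref{Pdot} along a subsequence would give $\kappa(\alpha_1\dot\Psi^1+\alpha_2\dot\Psi^2)=0$ a.e.\ for some $\alpha\in\bS$. Since $\kappa>0$ a.e.\ and $\Psi^j_T=0$, this contradicts linear independence.

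Let $T^*$ be the $\pi$-essential supremum of the horizons. Every $P\in\mathcal P$ vanishes at time $0$ and is constant on $[T^*,T]$. Since $0\notin\mathcal P$, the open sets
\[
\{P:\ P\not\equiv0\text{ on }[0,S]\},\qquad S<T^*,
\]
cover $\mathcal P$. They increase with $S$, so one of them contains $\mathcal P$. Fix this $S$. The set $\Theta_0:=\{\theta:T^\theta>S\}$ has positive measure. For $\theta\in\Theta_0$, no element of $\mathcal P$ is constant on $[0,T^\theta]$. By compactness,
\[
d(\theta):=\min_{P\in\mathcal P}\|U^\theta(P)\|_\infty>0,\qquad\theta\in\Theta_0.
\]

{\sl Step 4. The contradiction.} By iii), each of our markets has an equilibrium. Theorem \ref{thm:unique} shows that for fixed $(\alpha,\rho)$ and $\pi$-a.e.\ $\theta$, the responses of both $(\rho,\theta)$ and $(-\rho,\theta)$ to $P^{\alpha,\rho}$ are admissible. Let $\bS_0\subset\bS$ be countable and dense. We can choose $\theta\in\Theta_0$ for which this holds simultaneously for all $\alpha\in\bS_0$ and all rational $\rho\in(0,1]$. Fix such a rational $\rho<d(\theta)$, and put
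\[
\bS^\pm:=\big\{\alpha\in\bS:\ \pm U^\theta(P^{\alpha,\rho})\ge-\rho\text{ on }[0,T]\big\}.
\]
By Step 2 these sets are closed and $\bS^-=-\bS^+$. By Lemma \ref{lem:pair} they cover $\bS_0$, hence $\bS$, and so both are non-empty. They are disjoint, because a common point would satisfy $\|U^\theta(P^{\alpha,\rho})\|_\infty\le\rho<d(\theta)$. This contradicts the connectedness of the circle.
\end{proof}

\subsection{Approximate equilibria and convergence}

Even if the MFG has no equilibrium, $\mu^*$ describes all nearly optimal play. For a profile of admissible strategies with mean rate $\mu$, define the mean regret
\[
R:=\int\Big(J^z(X^z;\mu)-\inf_{Y\in\cA_z}J^z(Y;\mu)\Big)\nu(dz).
\]

\begin{proposition}
In the MFG there are admissible profiles with arbitrarily small mean regret. Every admissible profile satisfies
\[
\|\mu-\mu^*\|_1\le(1+2KT\Lambda)\sqrt{2KTR}.
\]
\end{proposition}

\begin{proof}
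Let $P$ be the price path of $\mu$. By the proof of Proposition \ref{prop:verif}, the infimum equals $J^z(X^z(P);\mu)$. By \eqref{expansion} and \eqref{VI}, the regret of player $z$ is at least $\|\xi^z-\xi^z(P)\|_2^2/(2K)$. Hence $\|\mu-F(P)\|_1\le\sqrt{2KTR}$, and the estimate follows from \eqref{stability} and \eqref{lip}.

The strategies $X^{\varepsilon,z}:=(1-\varepsilon)X^{*,z}+\varepsilon X^z(0)$ are admissible for $\varepsilon\in(0,1)$. Let $P^\varepsilon$ be their price path. By \eqref{lip} we obtain successively that
\[
\|\xi^{\varepsilon,z}-\xi^{*,z}\|_\infty,\qquad\|P^\varepsilon-P^*\|_\infty,\qquad\|\xi^{\varepsilon,z}-\xi^z(P^\varepsilon)\|_\infty
\]
are $O(\varepsilon)$, uniformly in $z$. Using \eqref{expansion} at $X^z(P^\varepsilon)$ and \eqref{lip}, we bound the regret of player $z$ by a constant times $\varepsilon(1+|x|)$. Thus $R=O(\varepsilon)$.
\end{proof}

In the next result, starred quantities refer to the MFG with population $\nu$. The result is stated for relaxed equilibria, so by Theorem \ref{thm:unique} it applies to equilibria whenever they exist.

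\begin{proposition}
Let $\xi^{N,1},\dots,\xi^{N,N}$ be the relaxed equilibrium rates of an $N$-player game that satisfies Assumption \ref{ass}, with players $z_1,\dots,z_N$ from the state space of the MFG. Put $e_N:=\|\frac1N\sum_j\xi^{*,z_j}-\mu^*\|_1$. Then
\[
\|\xi^{N,i}-\xi^{*,z_i}\|_\infty\le C\Big(e_N+\frac1N\Big(1+|x_i|+\frac1N\sum_j|x_j|\Big)\Big),
\]
where $C$ depends only on $K$, $T$, $\|\kappa\|_\infty$ and $\int|x|\,d\nu$. If the players are drawn independently from $\nu$ and $\int x^2/T^\theta\,d\nu<\infty$, then $\mathbb E[e_N]=O(N^{-1/2})$.
\end{proposition}

\begin{proof}
We indicate the value of $\delta$ by a superscript. By the first expression in \eqref{form} and uniqueness in \eqref{VI},
\begin{equation}\label{shift}
X^{\delta,z}(P)=X^{0,z}\big(P-\delta\kappa X^{\delta,z}(P)\big).
\end{equation}
Hence \eqref{lip} gives $\|\xi^{1/N,z}(P^*)-\xi^{*,z}\|_\infty\le C(1+|x|)/N$. Let $P^N$ solve \eqref{fixed} for the $N$-player game. The estimate \eqref{stability} for that game, with $\mu=\mu^*$, yields
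\[
\|P^*-P^N\|_\infty\le\Lambda\Big\|\mu^*-\frac1N\sum_j\xi^{1/N,z_j}(P^*)\Big\|_1\le C\Big(e_N+\frac1N+\frac1{N^2}\sum_j|x_j|\Big).
\]
Since $\xi^{N,i}=\xi^{1/N,z_i}(P^N)$, another application of \eqref{lip} proves the first claim.

For independent samples, $\mathbb E[e_N^2]\le\frac TN\int\|\xi^{*,z}\|_2^2\,d\nu$. In the MFG, $\psi^\theta$ minimizes $\int(\eta\dot\psi^2+\lambda\psi^2)$ given its boundary values. Comparison with the linear schedule gives $\|\dot\psi^\theta\|_2^2\le K^2(1/T^\theta+T^\theta)$. By \eqref{scaling} and \eqref{lip}, the integral is finite.
\end{proof}

\section{Examples}\label{sec:ex}

{\sl Constant coefficients.} Consider the MFG with $\kappa>0$ a.e., and let $\eta^\theta$ and $\lambda^\theta$ be constant in time. With $\gamma=\sqrt{\lambda^\theta/\eta^\theta}$,
\[
\psi^\theta_t=\frac{\sinh(\gamma(T^\theta-t))}{\sinh(\gamma T^\theta)},\qquad t\le T^\theta,
\]
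which is read as $1-t/T^\theta$ if $\gamma=0$. By Theorem \ref{thm:sharp}, equilibria exist for all initial positions if and only if both $T^\theta$ and $\lambda^\theta/\eta^\theta$ are almost surely constant. So differences in risk aversion alone can destroy existence.

\medskip
{\sl Three players without an equilibrium.} Let $N=3$, $\eta=1$ and $\lambda=0$, and let $\kappa>0$ be constant. The initial positions and horizons are
\[
(x_1,T^1)=(2,1),\qquad(x_2,T^2)=(-2,2),\qquad(x_3,T^3)=(\kappa/30,2).
\]
We claim that there is no equilibrium if $\kappa$ is small enough. Theorem \ref{thm:fixed} ii) gives $\|P^*\|_\infty=O(\kappa)$. By \eqref{shift} and \eqref{lip}, the relaxed equilibrium rates satisfy
\[
\xi^1=2\cdot1_{[0,1)}+O(\kappa),\qquad\xi^2=-1+O(\kappa),\qquad\xi^3=O(\kappa)
\]
in the supremum norm. For small $\kappa$ the price therefore falls on $(0,1)$ and rises on $(1,2)$.

Suppose that $X^3$ is admissible. Since $g=\kappa\mu^*<0$ on $(1,2)$, Lemma \ref{lem:EL} shows that its exit time is $2$ and that $\ddot X^3=\frac\kappa3(\xi^1+\xi^2)$. Thus $Y:=3X^3/\kappa$ solves
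\[
\ddot Y=1_{[0,1)}-1_{[1,2]}+O(\kappa),\qquad Y_0=\tfrac1{10},\qquad Y_2=0.
\]
On $[0,1]$ this gives $Y_t=\frac1{10}(1-\frac t2)+\frac12t(t-1)+O(\kappa)$. Hence $Y_{1/2}=-\frac1{20}+O(\kappa)<0$, which contradicts $X^3\ge0$. The claim follows from Theorem \ref{thm:unique}.

The third player wants to hold nothing while the price falls and to hold the asset while it recovers. Under the drop-out rule she has to keep a small position in between, and no positive size is optimal.

\medskip
{\sl The condition on $\dot\kappa$.} In the $N$-player game the condition $\ell\ge0$ cannot simply be omitted. If $\dot\kappa$ is a sufficiently negative constant, then $\int(\eta\dot v^2+\ell v^2)\,dt<0$ for some non-negative $v\in V$. Applying \eqref{expansion} to large multiples of $v$ shows that a seller's cost is unbounded below on $\oA_z$, and hence on $\cA_z$.

\section{Conclusion and outlook}\label{sec:concl}

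Under Assumption \ref{ass}, a liquidation game with drop-out has a single candidate for an equilibrium, and this candidate can be computed by iterating a contraction. It is an equilibrium in one-sided markets and in markets with a common schedule. Under the hypotheses of Theorem \ref{thm:sharp}, every other population of types has initial positions for which it is not.

Some questions remain. For a given two-sided market with different schedules, Theorem \ref{thm:unique} decides existence only after \eqref{fixed} has been solved, and we have no closed-form test. We have not characterized existence in $N$-player games in which some type occurs fewer than four times. Finally, our proofs use that the coefficients are deterministic and that all players face the same permanent impact. They do not cover random coefficients or a type-dependent $\kappa$.

\appendix
\section{Appendix}

\begin{lemma}
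For every $P\in C^0([0,T])$ the map $z\mapsto X^z(P)\in H^1(0,T)$ is measurable.
\end{lemma}

\begin{proof}
It suffices to consider $x\ne0$. Write $X_t=x(1-t/T^\theta+u_{t/T^\theta})$ for $t\le T^\theta$. This identifies $\oA_z$ with the fixed closed convex set $\mathcal C:=\{u\in H^1_0(0,1):u_s\ge s-1\text{ for all }s\}$, and $X$ depends continuously on $(x,T^\theta,u)$. After division by $x^2$, inequality \eqref{VI} takes the form
\[
\langle A_zu-f_z,u'-u\rangle\ge0,\qquad u'\in\mathcal C,
\]
in $H^1_0(0,1)$. Here $\|A_z\|\le c_2$ and $\langle A_zu,u\rangle\ge c_1\|u\|^2$, where $c_1,c_2$ are positive continuous functions of $T^\theta$. The maps $z\mapsto A_zu$ and $z\mapsto f_z$ are weakly measurable by Fubini's theorem, and hence measurable because the space is separable.

Let $\Pi$ be the projection onto $\mathcal C$. The solution is the fixed point of
\[
u\mapsto\Pi\Big(u-\frac{c_1}{c_2^2}(A_zu-f_z)\Big).
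\]
This map is measurable in $z$ and is a contraction in $u$ with constant $(1-c_1^2/c_2^2)^{1/2}$. Its iterates starting from $0$ are measurable in $z$, and so is their limit.
\end{proof}

\end{document}
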